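# XTrace, one sample at a time: An elementary proof of the variance bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epperly, Tropp, and Webber bounded the variance of the Hutch++, XTrace, and XNysTrace estimators in terms of the singular values of the input matrix. Their proof depends on spectral-norm error bounds for randomized low-rank approximation, which come from random matrix theory. This paper gives a short, self-contained proof that needs no such bounds. The main observation is that a ratio of two traces of the residual is a supermartingale when test vectors are added one at a time. The argument also strengthens the theorem: the XTrace and XNysTrace bounds each shrink to a single term with a smaller constant.

## 1. Introduction

In many computations, a matrix can be applied to vectors, but its entries are out of reach. Modern estimators for the trace of such a matrix use random test vectors for two jobs: building a low-rank approximation and probing the residual. The XTrace and XNysTrace estimators of Epperly, Tropp, and Webber [ETW24] give both jobs to every test vector.

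This reuse creates correlations, and controlling them is the main difficulty in the analysis. The correlations depend on how much the *last* test vector changes the approximation. In [ETW24], this change is bounded by the spectral norm of the residual, which is hard to estimate. We use the following fact instead.

> **Diminishing returns:** On average, the last Gaussian test vector improves the approximation at most three times as much as any earlier one.

The improvements form a telescoping sum, so the last one must be small.

### 1.1. Three trace estimators

Let $A\in\mathbb R^{N\times N}$. A test matrix $\Omega$ determines a residual $X(\Omega)$ in one of two ways:

$$X(\Omega)=(I-P)A(I-P),\quad\text{where $P$ is the orthogonal projector onto }\operatorname{range}(A\Omega);\tag{1.1}$$

$$X(\Omega)=A-A\Omega(\Omega^*A\Omega)^\dagger(A\Omega)^*,\quad\text{for positive-semidefinite (psd) }A.\tag{1.2}$$

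One further test vector $\omega$ yields the basic estimator

$$\widehat{\operatorname{tr}}(\Omega,\omega)=\operatorname{tr}\bigl(A-X(\Omega)\bigr)+\omega^*X(\Omega)\,\omega .$$

In case (1.1), the first term equals $\operatorname{tr}(Q^*AQ)$ with $Q=\operatorname{orth}(A\Omega)$. In case (1.2), it is the trace of the Nyström approximation.

Let $\omega_1,\omega_2,\dots$ be independent and identically distributed with $\mathbb E\,\omega_i\omega_i^*=I$. Put $\Omega=[\omega_1\ \cdots\ \omega_k]$, and write $\Omega_{-i}$ for $\Omega$ without its $i$th column. With a budget of $m$ matrix–vector products (matvecs), the estimators are as follows, where $k$ must be an integer.

| Method | $k$ | Residual | Estimator |
|---|---|---|---|
| Hutch++ | $m/3$ | (1.1) | $\widehat{\operatorname{tr}}_{\rm H++}=\frac1k\sum_{i=1}^k\widehat{\operatorname{tr}}(\Omega,\omega_{k+i})$ |
| XTrace | $m/2$ | (1.1) | $\widehat{\operatorname{tr}}_{\rm X}=\frac1k\sum_{i=1}^k\widehat{\operatorname{tr}}(\Omega_{-i},\omega_i)$ |
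| XNysTrace | $m$ | (1.2) | $\widehat{\operatorname{tr}}_{\rm XN}=\frac1k\sum_{i=1}^k\widehat{\operatorname{tr}}(\Omega_{-i},\omega_i)$ |

### 1.2. Theoretical guarantees

For an integer $r\ge0$, let $[\![A]\!]_r$ be a rank-$r$ truncated SVD of $A$. Denote the spectral, Frobenius, and nuclear norms of $A-[\![A]\!]_r$ by $s_r$, $\phi_r$, and $\tau_r$.

**Theorem 1.1 (Variance bounds).** *Let $m\ge8$ and $A\in\mathbb R^{N\times N}$, with $A$ psd in the case of XNysTrace. Each of the three estimators has mean $\operatorname{tr}A$. If the test vectors are standard normal, then*

$$
\begin{aligned}
\operatorname{Var}[\widehat{\operatorname{tr}}_{\rm H++}]^{1/2}&\le\frac{\sqrt2\,\phi_r}{\sqrt{m/3-r-1}}&&\text{for all }r\le m/3-2;\\
\operatorname{Var}[\widehat{\operatorname{tr}}_{\rm X}]^{1/2}&\le\frac{5\sqrt m\,\phi_r}{m/2-r-3}&&\text{for all }r\le m/2-4;\\
\operatorname{Var}[\widehat{\operatorname{tr}}_{\rm XN}]^{1/2}&\le\frac{24\,m\,\tau_r}{(m-r-5)^2}&&\text{for all }r\le m-6.
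\end{aligned}
$$

*Consequently, for $\eta\in(0,1)$, each method reaches variance at most $\eta\|A\|_*^2$ with $m=\mathcal O(\eta^{-1/2})$ matvecs.*

This result contains [ETW24, Thm. 1.1]. That theorem has the same Hutch++ bound and the same ranges of $r$. Its bounds for XTrace and XNysTrace are

$$
\frac{2\sqrt m\,s_r}{\sqrt{m/2-r-3}}+\frac{2\mathrm e\sqrt m\,\phi_r}{m/2-r-3}
\qquad\text{and}\qquad
\frac{\sqrt8\,m\,s_r}{m-r-5}+\frac{\sqrt2\,m\,\phi_r}{(m-r-5)^{3/2}}+\frac{5\mathrm e^2m\,\tau_r}{(m-r-5)^2}.
$$

Since $5<2\mathrm e$ and $24<5\mathrm e^2$, the last term of each sum already dominates our bound.

### 1.3. Benefits

1. **Fewer tools.** The original proof imports four low-rank approximation bounds from [TW23]. Behind them are a Gaussian comparison inequality, moment formulas for inverse Wishart matrices, and estimates for the smallest singular value of a Gaussian matrix. We need none of these. Beyond scalar inequalities and basic facts about normal and chi-square variables, we quote only von Neumann's trace inequality, and only to cover nonsymmetric inputs.
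2. **One argument for two methods.** The same telescoping sum controls the correlations in XTrace and in XNysTrace.
3. **Simpler bounds.** Each bound involves just one norm of $A-[\![A]\!]_r$.

### 1.4. A brief history of the variance bounds

Randomized trace estimation began with Girard [Gir89] and Hutchinson [Hut89]. Meyer, Musco, Musco, and Woodruff [MMMW21] introduced Hutch++ and proved its $\mathcal O(m^{-2})$ variance bound. We treat Hutch++ and derive the rate as they do.

The closest earlier work is [ETW24]; versions of its bounds also appear in [Epp25, §15.1]. The covariance cancellation in Lemma 2.1 is the idea of [ETW24, §5.1], and a Nyström form of that lemma is stated in [MAS26, Thm. 3.6]. We reprove it in a few lines and then take a different route.

Several other ingredients are known. Inequality (2.7) is the bound of Halko, Martinsson, and Tropp [HMT11, Thm. 10.5], recently sharpened in [EW26]. Our proof is a one-vector version of theirs. The projector form of the Nyström approximation is due to Gittens [Git11]. The integral (2.3) is a classical device for ratios of quadratic forms; see [Mag86]. Following a residual step by step is familiar from adaptive column sampling [DRVW06, CETW25].

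We are not aware of an earlier source for the supermartingale in Lemma 2.2, for Proposition 2.3, or for inequality (2.9).

### 1.5. Outline and notation

Sections 2.1–2.3 bound the variance by a low-rank approximation error. Section 2.4 estimates that error, and Section 2.5 finishes the proof.

We write ${}^*$ for the transpose, ${}^\dagger$ for the pseudoinverse, and $\|\cdot\|$ for the Euclidean norm of a vector. The Frobenius and nuclear norms are $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. The matrix $\Omega_{-12}$ is $\Omega$ without its first two columns. The residual after $j$ test vectors is $X_j=X([\omega_1\ \cdots\ \omega_j])$, with $X_0=A$.

## 2. Theoretical analysis

Define the linear functional $\ell_i(Y)=\omega_i^*Y\omega_i-\operatorname{tr}Y$. The error of each basic estimator has the form $\ell_i(Y)$, where $Y$ is a bounded residual independent of $\omega_i$. By isotropy, its average over $\omega_i$ is zero. Thus all three estimators are unbiased.

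From now on, the test vectors are standard normal. For $Y$ independent of $\omega_i$, diagonalizing $Y+Y^*$ gives

$$\mathbb E\,\ell_i(Y)^2=2\,\mathbb E\|\tfrac12(Y+Y^*)\|_{\rm F}^2\le2\,\mathbb E\|Y\|_{\rm F}^2.\tag{2.1}$$

### 2.1. Leave-one-out variance bound

We first isolate the effect of the last test vector.

**Lemma 2.1 (Leave one out).** *For XTrace and XNysTrace,*

$$\operatorname{Var}[\widehat{\operatorname{tr}}]\le\frac2k\,\mathbb E\|X_{k-1}\|_{\rm F}^2+2\,\mathbb E\|X_{k-2}-X_{k-1}\|_{\rm F}^2 .$$

*Proof.* Let $Y_i=X(\Omega_{-i})$ and $Y=X(\Omega_{-12})$. By symmetry,

$$\operatorname{Var}[\widehat{\operatorname{tr}}]=\tfrac1k\,\mathbb E\,\ell_1(Y_1)^2+\bigl(1-\tfrac1k\bigr)\,\mathbb E[\ell_1(Y_1)\ell_2(Y_2)].$$

The product $\ell_1(Y)\ell_2(Y_2)$ averages to zero over $\omega_2$, and $\ell_1(Y_1-Y)\ell_2(Y)$ averages to zero over $\omega_1$. Subtracting both and using Cauchy–Schwarz,

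$$\mathbb E[\ell_1(Y_1)\ell_2(Y_2)]=\mathbb E[\ell_1(Y_1-Y)\,\ell_2(Y_2-Y)]\le\mathbb E\,\ell_1(Y_1-Y)^2 .$$

Now apply (2.1), noting that $(Y,Y_1)$ has the law of $(X_{k-2},X_{k-1})$. ∎

### 2.2. The effect of one test vector

Fix $p\in\{1,2\}$. For a psd matrix $M$, define

$$\nu(M)=\frac{\operatorname{tr}M^{p+1}}{\operatorname{tr}M},\qquad\nu(0)=0 .$$

The next lemma shows that $\nu$ measures the progress made by one test vector, and that $\nu$ does not increase on average.

**Lemma 2.2 (One step).** *Fix a nonzero $B\in\mathbb R^{N\times N}$, and let $\omega$ be standard normal. Put*

$$M=BB^*,\qquad q=B\omega/\|B\omega\|,\qquad M_+=(I-qq^*)M(I-qq^*).$$

*Then*

- **(a)** $\operatorname{tr}M_+^s\le\operatorname{tr}M^s-q^*M^sq$ *for $s\ge1$, with equality for $s=1$;*
- **(b)** $\frac13\nu(M)\le\mathbb E\,q^*M^pq\le\nu(M)$;
- **(c)** $\mathbb E\,\nu(M_+)\le\nu(M)$;
- **(d)** $\mathbb E\|Bq\|^2\le\mathbb E\|B^*q\|^2$.

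*Proof.* (a) Extend $q$ to an orthonormal eigenbasis $q,u_2,\dots,u_N$ of $M_+$. The eigenvalues are $0$ and the numbers $u_i^*Mu_i$. Sum Jensen's inequality $(u_i^*Mu_i)^s\le u_i^*M^su_i$ over $i$.

For the other parts, let $\lambda_i$ be the nonzero eigenvalues of $M$, and abbreviate $T=\operatorname{tr}M$ and $\nu=\nu(M)$. In the corresponding eigenvectors, $q$ has coordinates

$$q_i=\frac{\sqrt{\lambda_i}\,g_i}{(\sum_l\lambda_lg_l^2)^{1/2}},\qquad g_i\text{ independent standard normal}.$$

We use two identities. The first is Chebyshev's:

$$\sum_i\lambda_i(\lambda_i^p-\nu)\,x_i=\frac1{2T}\sum_{i,l}\lambda_i\lambda_l(\lambda_i^p-\lambda_l^p)(x_i-x_l).\tag{2.2}$$

This sum is nonnegative if $x_i$ increases with $\lambda_i$, and nonpositive if $x_i$ decreases with $\lambda_i$. The second follows from $1/S=\int_0^\infty\mathrm e^{-tS}\,dt$ by integrating each $g_l$ separately. For positive numbers $c_l$,

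$$w_i(c):=\mathbb E\,\frac{g_i^2}{\sum_lc_lg_l^2}=\int_0^\infty\frac1{1+2tc_i}\prod_l(1+2tc_l)^{-1/2}\,dt.\tag{2.3}$$

The product in the integrand does not depend on $i$.

(b) We have $\mathbb Eq_i^2=\lambda_iw_i(\lambda)$. Hence $\mathbb E\,q^*M^pq-\nu$ is the sum (2.2) with $x_i=w_i(\lambda)$, which decreases with $\lambda_i$ by (2.3). This proves the upper bound. For the lower bound, $1+x\le\mathrm e^x$ gives

$$w_i(\lambda)\ge\int_0^\infty\mathrm e^{-t(2\lambda_i+T)}\,dt\ge\frac1{3T}.$$

Multiply by $\lambda_i^{p+1}$ and sum.

(c) If $M$ has rank one, then $M_+=0$. Otherwise the numbers $c_i=\lambda_i(T-\lambda_i)$ are positive, and (a) gives

$$\nu-\nu(M_+)\ \ge\ \nu-\frac{\nu T-q^*M^{p+1}q}{T-q^*Mq}=\frac{\sum_i\lambda_i^2(\lambda_i^p-\nu)g_i^2}{\sum_ic_ig_i^2}.$$

The expectation of the right side is the sum (2.2) with $x_i=\lambda_iw_i(c)$. These numbers increase with $\lambda_i$ by (2.3), because

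$$\frac{\lambda_i}{1+2tc_i}=\frac1{\lambda_i^{-1}+2t(T-\lambda_i)}$$

does so for every $t\ge0$. Thus the expectation is nonnegative.

(d) Von Neumann's trace inequality [Mir75] states that psd matrices $S,W$ satisfy $\operatorname{tr}(SW)\le\sum_i\lambda_i(S)\lambda_i(W)$, with both spectra in decreasing order. Take $S=B^*B$, which has the same eigenvalues as $M$, and $W=\mathbb E\,qq^*$. By sign symmetry of the $g_i$, the matrix $W$ is diagonal in the eigenbasis of $M$. Its nonzero entries $\lambda_iw_i(\lambda)$ increase with $\lambda_i$ by (2.3). Hence $\operatorname{tr}(B^*BW)\le\operatorname{tr}(MW)$, which is the claim. ∎

### 2.3. XTrace and XNysTrace variance bound

To treat both residuals together, set

$$(C,p)=(A,1)\ \text{ in case (1.1)},\qquad(C,p)=(A^{1/2},2)\ \text{ in case (1.2)}.$$

Let $P_j$ be the orthogonal projector onto the span of $C\omega_1,\dots,C\omega_j$, and define

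$$B_j=(I-P_j)C,\qquad M_j=B_jB_j^*,\qquad f_j=\mathbb E\operatorname{tr}M_j^p .$$

In case (1.1), $X_j=B_j(I-P_j)$. In case (1.2), $X_j=B_j^*B_j$, because $Y(Y^*Y)^\dagger Y^*$ is the projector onto the range of any matrix $Y$. In both cases,

$$\mathbb E\|X_j\|_{\rm F}^2\le f_j.\tag{2.4}$$

**Proposition 2.3 (XTrace and XNysTrace error).** *For both estimators and every $0\le j\le k-2$,*

$$\operatorname{Var}[\widehat{\operatorname{tr}}]\le\frac{12}p\cdot\frac{f_j}{k-1-j}.$$

*Proof.* Consider step $i$. By Gram–Schmidt, $P_{i+1}=P_i+qq^*$ almost surely, where $q=B_i\omega_{i+1}/\|B_i\omega_{i+1}\|$. So Lemma 2.2 applies conditionally on $\omega_1,\dots,\omega_i$, with $B=B_i$ and $M_+=M_{i+1}$. (If $B_i=0$, take $q=0$, and its conclusions are trivial.) Write $\gamma_i=\mathbb E\,q^*M_i^pq$. We claim that

$$\mathbb E\|X_i-X_{i+1}\|_{\rm F}^2\le(2/p)\,\gamma_i.\tag{2.5}$$

For XNysTrace, $X_i-X_{i+1}=B_i^*qq^*B_i$ has squared Frobenius norm $(q^*M_iq)^2\le q^*M_i^2q$. For XTrace,

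$$X_i-X_{i+1}=qq^*X_i+(I-qq^*)X_iqq^* .$$

The two terms are orthogonal and $P_iq=0$, so the squared Frobenius norm is at most $\|B_i^*q\|^2+\|B_iq\|^2$. Part (d) now gives (2.5).

Next comes the diminishing returns property. For $i\le k-2$, apply parts (b), (c), (b), and (a), in that order:

$$\gamma_{k-2}\le\mathbb E\,\nu(M_{k-2})\le\mathbb E\,\nu(M_i)\le3\gamma_i\le3(f_i-f_{i+1}).\tag{2.6}$$

Average (2.6) over $i=j,\dots,k-2$, and insert the result into Lemma 2.1 through (2.4) and (2.5):

$$\operatorname{Var}[\widehat{\operatorname{tr}}]\le\frac2kf_{k-1}+\frac{12}p\cdot\frac{f_j-f_{k-1}}{k-1-j}.$$

The net coefficient of $f_{k-1}$ is negative, so we may drop it. ∎

### 2.4. Error bounds for low-rank approximations

We estimate $f_j$ through a single scalar random variable,

$$d_j=\|B_j\omega_{j+1}\|^2 .$$

It is the squared distance from $C\omega_{j+1}$ to the span of $C\omega_1,\dots,C\omega_j$.

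**Lemma 2.4 (Distance to the span).** *Let $R=C-[\![C]\!]_r$. Then*

$$\mathbb E\operatorname{tr}M_j=\mathbb E\,d_j\le\frac{j-1}{j-r-1}\,\|R\|_{\rm F}^2\qquad\text{for }j\ge r+2;\tag{2.7}$$

$$\mathbb E\,d_j^2\le\frac{3(j-1)(j-3)}{(j-r-1)(j-r-3)}\,\|R\|_{\rm F}^4\qquad\text{for }j\ge r+4;\tag{2.8}$$

$$\mathbb E\operatorname{tr}M_j^2\le\mathbb E\,d_j^2-\mathbb E\,d_{j+1}^2\qquad\text{for }j\ge0.\tag{2.9}$$

*Proof.* We may assume $r\le N$, since $R=0$ already at $r=N$. Let $V$ hold the top $r$ right singular vectors of $C$, so that $R=C(I-VV^*)$. Put $G=[\omega_1\ \cdots\ \omega_{j+1}]$. The Gaussian matrices $V^*G$ and $RG$ are independent.

Let $u$ be the orthogonal projection of the last coordinate vector of $\mathbb R^{j+1}$ onto $\ker(V^*G)$. Set $\beta=\|u\|^2$ and $v=u/\beta$. The last entry of $v$ is $1$, and $V^*Gv=0$. Therefore

$$d_j\le\|CGv\|^2=\|RGv\|^2 .$$

Given $V^*G$, the right side is distributed as $\beta^{-1}\|R\omega\|^2$ with $\omega$ standard normal. Here

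$$\mathbb E\|R\omega\|^2=\|R\|_{\rm F}^2,\qquad\mathbb E\|R\omega\|^4=\|R\|_{\rm F}^4+2\|R^*R\|_{\rm F}^2\le3\|R\|_{\rm F}^4 .$$

The kernel is a uniformly random subspace of dimension $j+1-r$. So $\beta$ has the law of the squared length of $j+1-r$ coordinates of a uniform unit vector in $\mathbb R^{j+1}$. Its product with an independent $\chi^2_{j+1}$ variable is therefore $\chi^2_{j+1-r}$. The first two inverse moments of $\chi_n^2$ are $1/(n-2)$ for $n>2$ and $1/((n-2)(n-4))$ for $n>4$. Hence

$$\mathbb E\beta^{-1}=\frac{j-1}{j-r-1},\qquad\mathbb E\beta^{-2}=\frac{(j-1)(j-3)}{(j-r-1)(j-r-3)},$$

which proves (2.7) and (2.8).

For (2.9), condition on $B_j$, which we may take to be nonzero. Let $y=B_j\omega_{j+1}$ and $z=B_j\omega_{j+2}$. Then $d_j=\|y\|^2$ and $d_{j+1}=\|z\|^2-(y^*z)^2/\|y\|^2$, so

$$d_{j+1}^2\le\|z\|^2d_{j+1}=\|z\|^4-(y^*z)^2\frac{\|z\|^2}{\|y\|^2}.$$

The vectors $y$ and $z$ are independent with the same law, so we may exchange them:

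$$\mathbb E\,d_j^2-\mathbb E\,d_{j+1}^2\ge\mathbb E\left[\frac{(y^*z)^2}2\left(\frac{\|z\|^2}{\|y\|^2}+\frac{\|y\|^2}{\|z\|^2}\right)\right]\ge\mathbb E(y^*z)^2=\operatorname{tr}M_j^2 .$$

Average over $B_j$ to finish. ∎

### 2.5. The complete variance bound

*Proof of Theorem 1.1.* Unbiasedness was shown at the start of Section 2.

**Hutch++.** Given $X_k$, the error is an average of $k=m/3$ independent centered variables $\ell_{k+i}(X_k)$. By (2.1), (2.4), and (2.7),

$$\operatorname{Var}[\widehat{\operatorname{tr}}_{\rm H++}]\le\frac2kf_k\le\frac{2\phi_r^2}{k-r-1}.$$

For the other two methods, given an integer $n\ge1$, we put $a=\lceil n/2\rceil$ and $b=n+1-a$. Both are positive integers of size at least $n/2$.

**XTrace.** Take $n=k-r-3$ and $j=r+1+a$, so that $k-1-j=b$. Proposition 2.3 and (2.7) give

$$\operatorname{Var}[\widehat{\operatorname{tr}}_{\rm X}]\le\frac{12}b\cdot\frac ka\,\phi_r^2\le\frac{24\,m\,\phi_r^2}{n^2}.$$

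Take square roots and use $\sqrt{24}<5$.

**XNysTrace.** Here $C=A^{1/2}$, so $\|R\|_{\rm F}^2=\tau_r$. Take $n=m-r-5$ and $i=r+3+a$, so that $m-1-i=b$. Proposition 2.3 and (2.9) give

$$(m-1-j)\operatorname{Var}[\widehat{\operatorname{tr}}_{\rm XN}]\le6\bigl(\mathbb E\,d_j^2-\mathbb E\,d_{j+1}^2\bigr).$$

Sum over $j=i,\dots,m-2$. The right side telescopes, and the coefficients on the left total $b(b+1)/2$. By (2.8),

$$\operatorname{Var}[\widehat{\operatorname{tr}}_{\rm XN}]\le\frac{12}{b^2}\,\mathbb E\,d_i^2\le\frac{36\,m^2\tau_r^2}{a^2b^2}\le\left(\frac{24\,m\,\tau_r}{n^2}\right)^2 .$$

**The rate.** We have $\phi_r^2\le s_r\tau_r\le\|A\|_*^2/(r+1)$. Choose $r=\lfloor k/2\rfloor-1$ for Hutch++, so that $r+1$ and $k-r-1$ are at least $k/3$. Choose $r=\lfloor k/2\rfloor-2$ for XTrace, so that $r+1$ and $k-r-3$ are at least $k/5$. Choose $r=0$ for XNysTrace. These choices are admissible because $m\ge8$. Each bounds the variance by an absolute constant times $\|A\|_*^2/m^2$, so $m=\mathcal O(\eta^{-1/2})$ matvecs suffice. ∎

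## References

[CETW25] Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber, *Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations*, Comm. Pure Appl. Math., 78 (2025).

[DRVW06] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, *Matrix approximation and projective clustering via volume sampling*, Theory Comput., 2 (2006), pp. 225–247.

[Epp25] E. N. Epperly, *Make the most of what you have: Resource-efficient randomized algorithms for matrix computations*, PhD thesis, Caltech, 2025, arXiv:2512.15929.

[ETW24] E. N. Epperly, J. A. Tropp, and R. J. Webber, *XTrace: Making the most of every sample in stochastic trace estimation*, SIAM J. Matrix Anal. Appl., 45 (2024), pp. 1–23, arXiv:2301.07825.

[EW26] E. N. Epperly and R. J. Webber, *Sharp analysis of sketched least squares and randomized low-rank approximation*, 2026, arXiv:2605.19096.

[Gir89] A. Girard, *A fast "Monte-Carlo cross-validation" procedure for large least squares problems with noisy data*, Numer. Math., 56 (1989), pp. 1–23.

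[Git11] A. Gittens, *The spectral norm error of the naive Nyström extension*, 2011, arXiv:1110.5305.

[HMT11] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011), pp. 217–288.

[Hut89] M. F. Hutchinson, *A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines*, Comm. Statist. Simulation Comput., 18 (1989), pp. 1059–1076.

[MAS26] M. Madhavan, A. Alexanderian, and A. K. Saibaba, *FlexTrace: Exchangeable randomized trace estimation for matrix functions*, 2026, arXiv:2603.05721.

[Mag86] J. R. Magnus, *The exact moments of a ratio of quadratic forms in normal variables*, Ann. Économ. Statist., 4 (1986), pp. 95–109.

[MMMW21] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff, *Hutch++: Optimal stochastic trace estimation*, in Symposium on Simplicity in Algorithms, SIAM, 2021, arXiv:2010.09649.

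[Mir75] L. Mirsky, *A trace inequality of John von Neumann*, Monatsh. Math., 79 (1975), pp. 303–306.

[TW23] J. A. Tropp and R. J. Webber, *Randomized algorithms for low-rank matrix approximation: Design, analysis, and applications*, 2023, arXiv:2306.12418.
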